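\documentclass[11pt,a4paper]{amsart}
\usepackage[utf8]{inputenc}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=2.7cm]{geometry}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{assumption}[theorem]{Assumption}
\newtheorem{remark}[theorem]{Remark}
\newcommand{\R}{\mathbb R}
\newcommand{\ol}{\bar l}
\newcommand{\ols}{\bar l_\sigma}
\newcommand{\hls}{\hat l_\sigma}
\newcommand{\one}{\mathbf 1}

\begin{document}
\title[Error estimates for a non-smooth PDE-ODE control problem]
{Improved a priori error estimates for the space-time finite element
approximation of a non-smooth PDE-ODE optimal control problem}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
We study the dG(0)cG(1) discretization of an optimal control problem for a
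simplified viscous damage model, in which an elliptic PDE is coupled with an ODE
containing the max-operator. Assuming quadratic growth in $L^2$ and an initial
damage in $H^s$, $0<s<3/2$, Holtmannsp\"otter and R\"osch bounded the control
error by $O(\tau^{1/2}+h^{s/2})$. Under the same hypotheses we obtain
$O(\tau^{3/5}+h^{s/2})$. If the growth condition holds in the norm of the control
space, the temporal order is $2/3$ on arbitrary grids, and it is $1$ on
equidistant grids when the initial state is stable, as an undamaged state is. If
the initial damage is a maximum of finitely many $H^2$ functions and the desired
damage lies in $L^2(0,T;L^q)$, $2\le q\le\infty$, the spatial order is $1-1/(2q)$.
For $q=\infty$ these conditions together give $O(\tau+h)$, with no assumption on
the biactive set. Examples show that, under growth in the control norm, none of
the orders $2/3$, $1$ and $1-1/(2q)$ can be raised.
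\end{abstract}
\maketitle

\section{Introduction}

This paper is concerned with the discretization error for the problem of
minimizing
\[
J(\varphi,d,l)=\frac12\|\varphi-\varphi_d\|_{L^2(I\times\Omega)}^2
+\frac12\|d-d_d\|_{L^2(I\times\Omega)}^2
+\frac{\alpha_l}2\|\partial_tl\|_{L^2(I\times\Omega)}^2,\qquad I=(0,T),
\]
over all $l\in H^1(I;L^2(\Omega))$ with $l(0)=0$, subject to
\begin{equation}\label{eq:model}
\begin{aligned}
-\alpha\Delta\varphi+\beta\varphi&=\beta d+l,&\qquad
\varphi|_{\partial\Omega}&=0,\\
\partial_td&=\tfrac1\delta\max\{\beta(\varphi-d)-r,0\},& d(0)&=d_0 .
\end{aligned}
\end{equation}
The system is a simplified form of the gradient enhanced damage model of
\cite{DH}. The control $l$ is a load, and $\varphi$ and $d$ are a nonlocal and a
local damage variable. All three are approximated by functions that are piecewise
constant in time and continuous and piecewise linear in space.

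Holtmannsp\"otter and R\"osch \cite[Theorem 4.10]{HR} proved that
\begin{equation}\label{eq:HR}
\|\ols-\ol\|_{L^2(I\times\Omega)}\le C(\tau^{1/2}+h^{s/2}),\qquad 0<s<\tfrac32,
\end{equation}
if $d_0\in H^s(\Omega)$ and the local minimizer $\ol$ satisfies a quadratic growth
condition in $L^2(I\times\Omega)$. In their proof, and throughout the present
paper, $\ols$ is a minimizer of the discrete objective over a fixed small ball
around $\ol$. The right-hand side of \eqref{eq:HR} is the square root of their
bound for the state error. Their experiments show order $1$ in time and about $3/2$
in space, which raises the question of what quadratic growth really implies.

The obstacle is that the control-to-state map is not differentiable. The argument
of the max-operator may vanish on a set of positive measure, the biactive set, so
a small state error need not produce a small error in the adjoint states. Our
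error analysis therefore uses no adjoint states. It rests on the observation that
the discrete damage follows a continuous solution to higher order if $\varphi$ and
$d$ are read on two slightly different clocks.

Our main result, Theorem~\ref{thm:main}, replaces the right-hand side of
\eqref{eq:HR} by $C(\tau^\mu+\varepsilon_h)$, with $\mu$ as follows.
\begin{center}\smallskip
\begin{tabular}{l|c|c}
&arbitrary time grid&equidistant grid, stable $d_0$\\\hline
growth in $L^2(I\times\Omega)$&$3/5$&$2/3$\\
growth in $H^1(I;L^2(\Omega))$&$2/3$&$1$
\end{tabular}\smallskip
\end{center}
The upper left entry has exactly the hypotheses of \eqref{eq:HR}. Stability means
that the damage rate vanishes at $t=0$; it holds for $d_0=0$. One may always take
$\varepsilon_h=h^{s/2}$. If $d_0$ is a maximum of finitely many $H^2$ functions and
$d_d\in L^2(I;L^q(\Omega))$, $2\le q\le\infty$, one may take
$\varepsilon_h=h^{1-1/(2q)}$. We prove that this exponent and both entries of the
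second row are sharp. In particular, the hypotheses of \eqref{eq:HR} imply neither
a temporal order above $2/3$ nor a spatial order above $3/4$. We do not know
whether the first row is sharp, or whether order $1$ requires a stable $d_0$.

We turn to earlier work. We know of no published improvement of \eqref{eq:HR}. The
linear version of \eqref{eq:model} is analyzed in \cite{HRV}, smooth semilinear
parabolic problems in \cite{NV}, and strong stationarity for systems such as
\eqref{eq:model} in \cite{Betz}. For elliptic variational inequalities,
\cite{MT,MW} deduce control errors from quadratic growth, again with the loss of a
square root. A non-smooth quasilinear problem is treated in \cite{CNR} by means of
second order conditions and a structural assumption on a level set of the optimal
state. Several of our tools are classical. A perturbation with a small Lipschitz
constant moves a minimizer with quadratic growth by a proportional amount
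\cite[Section 4.4]{BS}. The change of clocks is in the spirit of backward error
analysis \cite{HLW}, and measuring residuals by their partial sums goes back to
\cite{Sp}. The regularity of the positive part of a function is studied in
\cite{Os,Sa,BLS}; Lemmas~\ref{lem:timereg} and~\ref{lem:convex} adapt results of
this type.

Section~2 fixes the setting and establishes temporal regularity of the damage.
Section~3 treats the discretization of the state equation, first in time and then
in space. The estimates for the controls follow in Section~4, and Section~5
contains the lower bounds.

\section{The coupled PDE-ODE system}

Let $\Omega\subset\R^N$, $N\in\{2,3\}$, be a bounded convex polygon or polyhedron,
let $T,\alpha,\beta,\delta,r,\alpha_l>0$, and put $H=L^2(\Omega)$. We assume
$d_0\in H$ and $\varphi_d,d_d\in L^2(I;H)$. The norms of $H$, $L^p(\Omega)$ and
$L^2(I;H)$ are written $\|\cdot\|$, $\|\cdot\|_p$ and $\|\cdot\|_I$, also for tuples
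of functions, and inner products are labelled likewise. A dot denotes the time
derivative, and $f^\pm=\max\{\pm f,0\}$. The control space is
\[
U=\{l\in H^1(I;H):l(0)=0\},\qquad\|l\|_U=\|\dot l\|_I .
\]
Constants never depend on the discretization, and $\tau$ and $h$ are always taken
sufficiently small.

Let $A=-\alpha\Delta+\beta$ and $K=A^{-1}\colon H\to H^2(\Omega)\cap H_0^1(\Omega)$.
With $\kappa=\beta/\delta$ and $b=r/\beta$, the state equation reads
\begin{equation}\label{eq:state}
u=l+\beta d,\qquad\varphi=Ku,\qquad w=\varphi-d-b,\qquad
\dot d=\kappa w^+,\qquad d(0)=d_0 .
\end{equation}
It is uniquely solvable for $l\in L^2(I;H)$, and by \cite[Lemma 2.5]{HR}
\begin{equation}\label{eq:lip}
\|\varphi^1-\varphi^2\|_I+\|d^1-d^2\|_{H^1(I;H)}\le C\|l^1-l^2\|_I .
\end{equation}
We call $d_0$ \emph{stable} if $\beta Kd_0-d_0-b\le0$. For $l\in U$ this says that
$w(0)\le0$.

We often prescribe $u$ instead of $l$. Given $u\in H^1(I;H)$ with $u(0)=\beta d_0$,
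we set $\varphi=Ku$, solve the ODE for $d$, and obtain the control
$l=u-\beta d\in U$. The same can be done on $I^*=(0,T+1)$.

\begin{lemma}\label{lem:timereg}
Let $\|u\|_{H^2(I^*;H)}\le R$. There is $\mathcal N\in H$ with
$\|\mathcal N\|\le C(R)$ such that, for almost every $x$, the function
$f=\dot d(\cdot,x)$ is Lipschitz, $\ddot f$ is a finite measure, and
\[
\|f\|_{L^\infty(I^*)}+\|\dot f\|_{L^\infty(I^*)}+|\ddot f|(I^*)\le\mathcal N(x).
\]
In particular, $d$ and $l$ are bounded by $C(R)$ in $H^2(I^*;H)$.
\end{lemma}

\begin{proof}
Fix $x$ with $\varphi(\cdot,x)\in H^2(I^*)$. From $\dot w=\dot\varphi-\kappa w^+$ and
$\ddot w=\ddot\varphi-\kappa\one_{\{w>0\}}\dot w$ we get
$\|w(\cdot,x)\|_{H^2(I^*)}\le C(1+|d_0(x)|+\|\varphi(\cdot,x)\|_{H^2(I^*)})$. This
bounds $f=\kappa w^+$ and $\dot f$. If $g$ is smooth and convex with $0\le g'\le1$,
then $\partial_t^2g(w)\ge-|\ddot w|$. Letting $g$ tend to the positive part shows
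that $\ddot f+\kappa|\ddot w|$ is a nonnegative measure. Hence
$|\ddot f|\le\ddot f+2\kappa|\ddot w|$, and
$|\ddot f|(I^*)\le2\|\dot f\|_{L^\infty(I^*)}+2\kappa\|\ddot w\|_{L^1(I^*)}$.
\end{proof}

\section{Numerical analysis of the state equation}

\subsection{Semidiscretization in time}
Let $0=t_0<\dots<t_M=T$, $I_m=(t_{m-1},t_m]$, $\tau_m=t_m-t_{m-1}$ and
$\tau=\max\tau_m$. A sequence $(f_m)_{m=0}^M$ defines a step function $f_\tau$,
equal to $f_m$ on $I_m$, and a continuous piecewise affine function $\hat f$ with
$\hat f(t_m)=f_m$. For controls we always set $l_0=0$. The dG(0) scheme is
\begin{equation}\label{eq:semi}
u_m=l_m+\beta d_m,\quad\varphi_m=Ku_m,\quad w_m=\varphi_m-d_m-b,\quad
d_m=d_{m-1}+\kappa\tau_mw_m^+ .
\end{equation}
It is uniquely solvable \cite[Proposition 3.1]{HR}. As in the proof of
\cite[Theorem 3.12]{HR}, the last equation can be solved for $d_m$:
\begin{equation}\label{eq:explicit}
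d_m=\max\{d_{m-1},(1-\lambda_m)d_{m-1}+\lambda_m(\varphi_m-b)\},\qquad
\lambda_m=\frac{\kappa\tau_m}{1+\kappa\tau_m}.
\end{equation}
Thus any sequence $(u_m)$ with $u_0=\beta d_0$ determines a semidiscrete state and
a control $l_m=u_m-\beta d_m$. We now introduce the two clocks.

\begin{definition}
An \emph{offset} is a function $\theta\in C^2([0,\infty))$, constant on
$[T,\infty)$, with $0\le\theta\le\tau$ and $|\ddot\theta|\le1$, and with
$\theta(0)=0$ unless $d_0$ is stable. We put
\begin{gather*}
\zeta(t)=\theta(0)+t-\kappa\int_0^t\theta,\qquad\psi=\zeta-\theta,\\
a=\tau+\sup|\dot\theta|,\qquad
\omega=\max_{n\le M}\Big|\sum_{m=1}^n\tau_m\Big(\theta(t_m)-\frac{\tau_m}2\Big)\Big| .
\end{gather*}
A function $u$ and a sequence $(u_m)$ form a \emph{matched pair with bound $R$} if
$u(0)=u_0=\beta d_0$ and
\[
\|u\|_{H^2(I^*;H)}\le R,\qquad
\sum_{m=1}^M\tau_m\|u_m-u(\psi(t_m))\|^2\le R^2\tau^4,\qquad
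\|\partial_t(\hat u-u\circ\psi)\|_I\le R\tau .
\]
\end{definition}

Note that $\omega\le T\tau$, and that $|\dot\theta|\le2\sqrt\tau$ by Taylor's
formula. Hence $\psi$ is a diffeomorphism of $[0,\infty)$ with
$\frac12\le\dot\psi\le2$ and $|\ddot\psi|\le C$. On bounded intervals, $\psi$ and
$\zeta$ differ from the identity by $O(\tau)$.

\begin{lemma}\label{lem:nodal}
The damage variables generated by a matched pair with bound $R$ satisfy
\[
\max_m\|d_m-d(\zeta(t_m))\|\le C(R)(\omega+\tau a).
\]
\end{lemma}

\begin{proof}
Write $\theta_m,\zeta_m,\psi_m$ for the values at $t_m$. Fix $x$ and let
$f=\dot d=\kappa w^+$ and $\mathcal N=\mathcal N(x)$ be as in
Lemma~\ref{lem:timereg}. We have
$d(\zeta_m)=d(\psi_m)+\theta_mf(\psi_m)+O(\tau^2\mathcal N)$. The identity
$(w-\kappa\theta_mw^+)^+=(1-\kappa\theta_m)w^+$ holds whatever the sign of $w$, and
it gives
\[
\kappa\big(\varphi(\psi_m)-d(\zeta_m)-b\big)^+
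=(1-\kappa\theta_m)f(\psi_m)+O(\tau^2\mathcal N).
\]
The number $k_m=\zeta_m-\zeta_{m-1}$ lies in $(0,\tau_m]$ and equals
$\tau_m(1-\kappa\theta_m)+O(\tau_m\tau a)$. Therefore
\begin{equation}\label{eq:step}
\kappa\tau_m\big(\varphi(\psi_m)-d(\zeta_m)-b\big)^+
=k_mf(\psi_m)+O(\tau_m\tau a\mathcal N).
\end{equation}
Both $\psi_m$ and $[\zeta_{m-1},\zeta_m]$ lie in $[\zeta_m-\tau,\zeta_m]$. Denote the
intersection of this interval with $I^*$ by $Z_m$. With the right-continuous
representative of $\dot f$,
\[
\int_{\zeta_{m-1}}^{\zeta_m}f-k_mf(\psi_m)
=k_m\Big(\theta_m-\frac{k_m}2\Big)\dot f(\zeta_m)
+O\big(k_m\tau|\ddot f|(Z_m)\big).
\]
We sum over $m\le n$. Since $\sum_mk_m\one_{Z_m}\le2\tau$, the remainders add up to
$O(\tau^2\mathcal N)$. Since
$k_m(\theta_m-k_m/2)=\tau_m(\theta_m-\tau_m/2)+O(\tau_m\tau^2)$ and $\dot f$ has
bounded variation, summation by parts bounds the sum of the main terms by
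$C(\omega+\tau^2)\mathcal N$. Finally,
$d(\zeta_0)=d_0+\theta_0f(0)+O(\tau^2\mathcal N)$, and $\theta_0f(0)=0$ by the
definition of an offset. Together with \eqref{eq:step} we obtain
\[
d(\zeta_n)=d_0+\kappa\sum_{m=1}^n\tau_m\big(\varphi(\psi_m)-d(\zeta_m)-b\big)^+
+O\big((\omega+\tau a)\mathcal N\big).
\]
Subtract $d_n=d_0+\kappa\sum_{m\le n}\tau_mw_m^+$ and take norms in $H$. As
$\sum_m\tau_m\|\varphi_m-\varphi(\psi_m)\|\le C\tau^2$, the discrete Gronwall
inequality completes the proof.
\end{proof}

It follows that the leading part of the temporal error is linear in
$(\dot u,\dot d)$, although the equation is non-smooth.

\begin{theorem}\label{thm:time}
There is a linear operator $\mathcal E\colon L^2(I;H)^2\to L^2(I;H)^3$ of norm at
most $C\tau$, determined by the grid and the offset, such that every matched pair
with bound $R$ satisfies
\begin{align}
\|(\varphi_\tau-\varphi,\;d_\tau-d,\;\hat l-l)-\mathcal E(\dot u,\dot d)\|_I
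&\le C(R)(\omega+\tau a),\label{eq:exp}\\
\|(\varphi_\tau-\varphi,\;d_\tau-d,\;l_\tau-l)\|_I
+\|\partial_t(\hat l-l)+\dot\theta\dot u\|_I&\le C(R)\tau.\label{eq:first}
\end{align}
In particular $\|\hat l-l\|_U\le C(R)a$.
\end{theorem}

\begin{proof}
For $t\in I_m$ put $\xi_0=t_m-t$, $\xi_1=\psi(t_m)-t$ and $\xi_2=\zeta(t_m)-t$. All
three are $O(\tau)$. For $g\in H^2(I^*;H)$ the remainder
$g(t+\xi_i)-g(t)-\xi_i\dot g(t)$ is bounded in $H$ by
$C\tau\int_{|t'-t|\le C\tau}\|\ddot g(t')\|\,dt'$, so it is $O(\tau^2)$ in
$L^2(I;H)$. By Lemmas~\ref{lem:timereg} and~\ref{lem:nodal}, in this norm,
\[
u_\tau-u=\xi_1\dot u+O(\tau^2),\qquad d_\tau-d=\xi_2\dot d+O(\omega+\tau a).
\]
This bounds the first term in \eqref{eq:first}. For the second, we use
\begin{align*}
\partial_t\hat u&=(1-\kappa\theta-\dot\theta)\,\dot u\circ\psi+O(\tau)
=\dot u-\dot\theta\dot u+O(\tau),\\
\partial_t\hat d&=\kappa(\varphi_\tau-d_\tau-b)^+=\dot d+O(\tau).
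\end{align*}
Now $\hat l=l_\tau-\xi_0\partial_t\hat l=l_\tau-\xi_0\dot l+O(\tau a)$. Thus
\eqref{eq:exp} holds with
\[
\mathcal E(\dot u,\dot d)=\big(\xi_1K\dot u,\ \xi_2\dot d,\
(\xi_1-\xi_0)\dot u-\beta(\xi_2-\xi_0)\dot d\big).\qedhere
\]
\end{proof}

\begin{lemma}\label{lem:offset}
\textup{(i)} If the grid is equidistant and $d_0$ is stable, then
$\theta\equiv\tau/2$ is an offset with $a=\tau$ and $\omega=0$.

\textup{(ii)} Let $\eta=\tau^{1/3}$ or $\eta=\tau^{1/5}$. For every grid and every
$d_0$ there is an offset with $a\le C\tau/\eta$, $|\ddot\theta|\le C\tau/\eta^2$ and
$\omega\le C\tau\eta$.
\end{lemma}

\begin{proof}
Part (i) is immediate. For (ii), let $\vartheta=\tau_m/2$ on $I_m$, and let $\theta$
be the convolution of $\one_{[\eta,T-\eta]}\vartheta$ with a nonnegative mollifier
supported in $(-\eta,\eta)$. Then $\theta$ vanishes at $0$ and on $[T,\infty)$, and
its derivatives have the stated bounds. Truncation and mollification each change
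the primitive of $\vartheta$ by at most $\tau\eta$. Replacing $\int_0^{t_n}\theta$ by
$\sum_{m\le n}\tau_m\theta(t_m)$ costs at most $C\tau^2/\eta\le C\tau\eta$.
\end{proof}

\subsection{Discretization in space}
Consider a shape regular, quasi-uniform family of simplicial meshes. Let $X_h$ be
the space of continuous piecewise linear functions and $V_h=X_h\cap H_0^1(\Omega)$.
Let $P_h$ and $Q_h$ be the $L^2$ projections onto $X_h$ and $V_h$, and let
$K_h\colon H\to V_h$ be the Galerkin approximation of $K$. The dG(0)cG(1) scheme of
\cite{HR} is
\begin{equation}\label{eq:full}
\varphi_m^h=K_h(l_m+\beta d_m^h),\quad w_m^h=\varphi_m^h-d_m^h-b,\quad
d_m^h=d_{m-1}^h+\kappa\tau_mP_h(w_m^h)^+,
\end{equation}
with $d_0^h=P_hd_0$. We write $\sigma=(\tau,h)$ and denote the step functions by
$\varphi_\sigma,d_\sigma$. They depend on $l_\tau$ Lipschitz continuously in
$L^2(I;H)$, uniformly in $\sigma$. If $d_0\in H^s(\Omega)$, $0<s<3/2$, then
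\cite[Theorem 3.15]{HR} and the stability bounds preceding it give
\begin{equation}\label{eq:HRspace}
\|(\varphi_\tau-\varphi_\sigma,d_\tau-d_\sigma)\|_I\le C(R)h^s
\qquad\text{for }\|l_\tau\|_I\le R .
\end{equation}

We use two standard facts. First, $P_h$ is uniformly bounded on $L^p(\Omega)$ for
$1\le p\le\infty$ \cite{DDW}. With the quasi-interpolant of \cite{SZ} this gives
$\|f-P_hf\|_p\le Ch^2\|\nabla^2f\|_p$. Second, $\|(K-K_h)f\|\le Ch^2\|f\|$. By
interpolation and inverse estimates, and then by duality, this implies
\begin{equation}\label{eq:Kh}
\|(K-K_h)f\|_\infty\le Ch^{2-N/2}\|f\|,\qquad
\|K_hf\|_\infty\le C\|f\|,\qquad\|K_hf\|\le C\|f\|_1 .
\end{equation}
Write $\Delta_y^2f(x)=f(x+y)-2f(x)+f(x-y)$.

\begin{lemma}\label{lem:convex}
Let $\Psi\colon\R^n\to\R$ be convex with $\Psi(0)=0$ and
$|\Psi(z)-\Psi(z')|\le\sum_ic_i|z_i-z_i'|$. Let $f_i\in H^2(\Omega)$ and
$D=\Psi(f_1,\dots,f_n)$. Then
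\[
\|D-P_hD\|_p\le Ch^{1+1/p}\sum_ic_i\|f_i\|_{H^2(\Omega)},\qquad1\le p\le2,
\]
with $C$ independent of $n$ and $\Psi$.
\end{lemma}

\begin{proof}
Extend the $f_i$ to $H^2(\R^N)$ with support in a fixed ball. Convexity gives
$D(x+y)+D(x-y)\ge2\Psi(f(x)+\frac12\Delta_y^2f(x))$, and hence
\begin{equation}\label{eq:semiconvex}
\Delta_y^2D\ge-\sum_ic_i|\Delta_y^2f_i| .
\end{equation}
For a line $\ell$ parallel to $y$ put $G(\ell)=\sum_ic_i\|f_i\|_{H^2(\ell)}$. Since
$\int_\ell\Delta_y^2D=0$, the one-sided bound \eqref{eq:semiconvex} yields
$\|\Delta_y^2D\|_{L^1(\ell)}\le C|y|^2G(\ell)$. Since $H^2(\ell)$ embeds into
$W^{1,\infty}(\ell)$, also $\|\Delta_y^2D\|_{L^\infty(\ell)}\le C|y|G(\ell)$. Thus
$\int_\ell|\Delta_y^2D|^p\le C|y|^{p+1}G(\ell)^p$. We integrate over the lines that
meet the ball and use $p\le2$ and Minkowski's inequality:
\[
\|\Delta_y^2D\|_{L^p(\R^N)}\le C|y|^{1+1/p}S,\qquad
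S=\sum_ic_i\|f_i\|_{H^2(\Omega)} .
\]
Let $\varrho_h$ be an even mollifier of radius $h$ and $D_h=\varrho_h*D$. Then
\[
D_h-D=\frac12\int\varrho_h(y)\Delta_y^2D\,dy,\qquad
\nabla^2D_h=\frac12\int\nabla^2\varrho_h(y)\Delta_y^2D\,dy .
\]
Hence $\|D-P_hD\|_p\le C\|D-D_h\|_p+Ch^2\|\nabla^2D_h\|_p\le Ch^{1+1/p}S$.
\end{proof}

\begin{theorem}\label{thm:space}
Let $d_0$ be the maximum of finitely many functions in $H^2(\Omega)$, and let
$\max_m\|l_m\|\le R$. Then $\|d_m\|_\infty\le C$ and, for $1\le p\le2$,
\[
\|\varphi_m-\varphi_m^h\|\le Ch^2,\qquad
\|d_m-d_m^h\|_p\le\|d_0-P_hd_0\|_p+C\kappa h^{1+1/p}\le Ch^{1+1/p}.
\]
The constants depend on $R$, and they stay bounded as $\delta\to\infty$.
\end{theorem}

\begin{proof}
By Gronwall's inequality the $d_m$ are bounded in $H$. So the $\varphi_m$ are
bounded in $H^2(\Omega)$, and \eqref{eq:explicit} bounds $\|d_m\|_\infty$. The
right-hand side of \eqref{eq:explicit} is convex, and it is nondecreasing in
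$d_{m-1}$. By induction,
\begin{equation}\label{eq:Psi}
d_m=\Psi_m(d_0,\varphi_1-b,\dots,\varphi_m-b),
\end{equation}
where $\Psi_m$ is convex and nondecreasing, $\Psi_m(0)=0$, and $\Psi_m$ has the
Lipschitz constants $1,\kappa\tau_1,\dots,\kappa\tau_m$ in its arguments.
Lemma~\ref{lem:convex} thus applies to $d_0$, $d_m$ and $\max\{\varphi_m-b,d_m\}$.
Since $w_m^+$ is the difference of the last two functions,
$\|w_m^+-P_hw_m^+\|_p\le Ch^{1+1/p}$. The error $e_m=d_m-d_m^h$ satisfies
\[
e_n=d_0-P_hd_0+\kappa\sum_{m=1}^n\tau_m
\big[w_m^+-P_hw_m^++P_h\big(w_m^+-(w_m^h)^+\big)\big],
\]
and \eqref{eq:Kh} gives $\|\varphi_m-\varphi_m^h\|\le Ch^2+C\|e_m\|_1$. Gronwall's
inequality yields $\|e_n\|_p\le Ch^{1+1/p}$. Inserting this bound into the sum gives
the estimate with the factor $\kappa$. The case $p=1$ gives the estimate for
$\varphi$.
\end{proof}

\section{Error estimates for the optimal control problem}

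\subsection{The continuous problem}
Write the reduced objective as $j(l)=F(l)+\frac{\alpha_l}2\|l\|_U^2$, where $F$ is
the sum of the two tracking terms. Let $\ol\in U$ be a local minimizer with state
$(\bar\varphi,\bar d)$.

\begin{assumption}\label{ass:growth}
There are $\gamma,\rho_0>0$ such that one of the following inequalities holds for
all $v\in U$ with $\|v\|_U<\rho_0$:
\begin{align}
j(\ol+v)-j(\ol)&\ge\gamma\|v\|_I^2,\tag{G0}\label{G0}\\
j(\ol+v)-j(\ol)&\ge\gamma\|v\|_U^2.\tag{G1}\label{G1}
\end{align}
\end{assumption}

Condition \eqref{G0} is \cite[Assumption 4.3]{HR}. It follows from \eqref{G1} by
Poincar\'e's inequality.

\begin{lemma}\label{lem:cont}
We have $\ol\in H^2(I;H)$, $\partial_t\ol(T)=0$ and
\begin{equation}\label{eq:dual}
|(\ol,v)_U|\le C\|v\|_I\qquad\text{for all }v\in U .
\end{equation}
There is $\rho>0$ such that the assumed growth inequality holds, possibly with a
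smaller $\gamma$, for all $v\in U$ with $\|v\|_I\le2\rho$.
\end{lemma}

\begin{proof}
By \eqref{eq:lip}, $F$ is Lipschitz on bounded subsets of $L^2(I;H)$. Comparing
$j(\ol)$ with $j(\ol\pm\lambda v)$ as $\lambda\downarrow0$ gives \eqref{eq:dual}.
Thus $(\ol,v)_U=(z,v)_I$ for some $z\in L^2(I;H)$, which means that
$\partial_t^2\ol=-z$ and $\partial_t\ol(T)=0$. For $\|v\|_I\le1$ we also obtain
$j(\ol+v)-j(\ol)\ge\frac{\alpha_l}2\|v\|_U^2-C\|v\|_I$. This is at least
$\frac{\alpha_l}4\|v\|_U^2$ if $\|v\|_U\ge\rho_0$ and $\|v\|_I$ is small.
\end{proof}

\subsection{A priori error estimates for the control}
Let $F_\tau$ and $F_\sigma$ be the tracking terms evaluated at the solutions of
\eqref{eq:semi} and \eqref{eq:full}. For $H$-valued step functions put
\[
j_\tau(l_\tau)=F_\tau(l_\tau)+\frac{\alpha_l}2\|\hat l\|_U^2,\qquad
j_\sigma(l_\tau)=F_\sigma(l_\tau)+\frac{\alpha_l}2\|\hat l\|_U^2 .
\]
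Here $\|\hat l\|_U^2=\sum_m\tau_m^{-1}\|l_m-l_{m-1}\|^2$ is the discrete control
cost of \cite{HR}. With $\rho$ from Lemma~\ref{lem:cont}, let $\ols$ be any
minimizer of $j_\sigma$ among the $V_h$-valued step functions with
$\|l_\tau-\ol\|_I\le\rho$. Let $\hls$ be its piecewise affine interpolant.

\begin{assumption}\label{ass:data}
One of the following holds.
\begin{itemize}
\item[(D1)] $d_0\in H^s(\Omega)$ with $0<s<3/2$. Put $\varepsilon_h=h^{s/2}$.
\item[(D2)] $d_0$ is the maximum of finitely many functions in $H^2(\Omega)$, and
$d_d\in L^2(I;L^q(\Omega))$ with $2\le q\le\infty$. Put
$\varepsilon_h=h^{1-1/(2q)}$.
\end{itemize}
\end{assumption}

For $s<3/2$ one has $\|f^+\|_{H^s(\Omega)}\le C\|f\|_{H^s(\Omega)}$, see
\cite[Lemma 2.1]{HR}. So in case (D2), $d_0\in H^s(\Omega)$ for all $s<3/2$.

\begin{lemma}\label{lem:compare}
The functions $\hls$ are bounded in $U$, and $\|\ols-\ol\|_I\to0$ as $\sigma\to0$.
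Every $H$-valued step function with $\|l_\tau-\ol\|_I\le\rho/2$ and
$\|\hat l\|_U\le R$ satisfies
\[
j_\sigma(\ols)\le j_\sigma(l_\tau),\qquad
j_\tau(\ols)\le j_\tau(l_\tau)+C(R)\varepsilon_h^2 .
\]
\end{lemma}

\begin{proof}
The control $Q_hl_\tau$ is admissible for small $h$. It has the same discrete state
as $l_\tau$ and no larger control cost. This proves the first inequality. The
choice $l_m=\ol(t_m)$ shows that $\hls$ is bounded in $U$. For $\hat l$ bounded in
$U$, the estimate \cite[Theorem 3.16]{HR}, by which the state error is
$O(\tau+h^s)$, and Lipschitz continuity give
$|j_\sigma(l_\tau)-j(\hat l)|\le C(\tau+h^s)$. The same choice therefore yields
$\limsup j(\hls)\le j(\ol)$. As $\|\hls-\ols\|_I\le C\tau$, convergence follows from
Lemma~\ref{lem:cont}.

For the second inequality it suffices to show that
$|F_\sigma-F_\tau|\le C\varepsilon_h^2$ whenever $\hat l$ is bounded in $U$. With
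$e^\varphi=\varphi_\sigma-\varphi_\tau$ and $e^d=d_\sigma-d_\tau$,
\[
F_\sigma-F_\tau=(\varphi_\tau-\varphi_d,e^\varphi)_I+(d_\tau-d_d,e^d)_I
+\tfrac12\|(e^\varphi,e^d)\|_I^2 .
\]
In case (D1) apply \eqref{eq:HRspace}. In case (D2) apply H\"older's inequality and
Theorem~\ref{thm:space} with $1/p=1-1/q$.
\end{proof}

In particular, $\ols$ lies in the interior of the ball and is a local minimizer of
the discrete problem.

\begin{lemma}\label{lem:pairs}
There is $R$, independent of $\sigma$, such that for every offset there are two
matched pairs with bound $R$: one whose continuous control is $\ol$, and one whose
semidiscrete control is $\ols$.
\end{lemma}

\begin{proof}
Extend $\ol$ to $I^*$ by the constant value $\ol(T)$. By Lemma~\ref{lem:cont} the
extension lies in $H^2(I^*;H)$. Solving \eqref{eq:state} on $I^*$ gives
$\bar w\in H^1(I^*;H)$, hence $\bar d,\bar u\in H^2(I^*;H)$. Since $\bar u\circ\psi$
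is bounded in $H^2(I;H)$, the sequence $u_m=\bar u(\psi(t_m))$ is matched with
$\bar u$.

Now let $l_m$ be the values of $\ols$, $z_m=(l_m-l_{m-1})/\tau_m$ and $z_{M+1}=0$.
The functionals $F_\sigma$ are uniformly Lipschitz on bounded sets. As in
Lemma~\ref{lem:cont}, local optimality gives
\[
\Big|\sum_{m=1}^M(z_m-z_{m+1},v_m)\Big|=|(\hls,\hat v)_U|\le C\|v_\tau\|_I
\qquad\text{for all }v_1,\dots,v_M\in V_h .
\]
The choice $v_m=(z_m-z_{m+1})/\tau_m$ yields
$\sum_m\tau_m^{-1}\|z_{m+1}-z_m\|^2\le C$, and so $\max_m\|z_m\|\le C$. Define $u_m$
and $w_m$ by the semidiscrete system \eqref{eq:semi}. The slopes
$z_m+\beta\kappa w_m^+$ of $\hat u$ are bounded in $H$, whence
$\|w_{m+1}-w_m\|\le C\tau_{m+1}$. The jumps $r_m$ of $\partial_t\hat u$ at $t_m$,
$1\le m<M$, therefore satisfy
\[
\sum_m\frac{\|r_m\|^2}{\tau_m+\tau_{m+1}}\le C .
\]
Put $G(t)=\sum_{|t_m-t|\le2\tau}\|r_m\|$. The numbers $\tau_m+\tau_{m+1}$ in this sum
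add up to at most $10\tau$, so the Cauchy--Schwarz inequality gives
$\|G\|_{L^2(\R)}\le C\tau$.

Continue $\hat u$ beyond $T$ with its last slope, and to negative times by
$\hat u(-t)=2u_0-\hat u(t)$. Let
$\tilde u(t)=\frac1{2\tau}\int_{t-\tau}^{t+\tau}\hat u$. Then $\tilde u(0)=u_0$. For
$t\ge0$ the oscillation of $\partial_t\hat u$ on $[t-2\tau,t+2\tau]$ is at most
$2G(t)$. Consequently
\[
\|\partial_t^2\tilde u(t)\|\le\frac{G(t)}\tau,\qquad
\|\partial_t(\tilde u-\hat u)(t)\|\le2G(t),\qquad
\|\tilde u(t_m)-u_m\|\le2\tau G(t)\ \ (t\in I_m).
\]
Thus $u=\tilde u\circ\psi^{-1}$ is matched with $(u_m)$.
\end{proof}

\begin{theorem}\label{thm:main}
Let Assumption~\ref{ass:data} hold, and let $\tau$ and $h$ be sufficiently small.
\begin{itemize}
\item[(i)] Under \eqref{G0},
\[
\|\ols-\ol\|_I\le C(\tau^{3/5}+\varepsilon_h).
\]
If the time grid is equidistant and $d_0$ is stable, $\tau^{3/5}$ can be replaced by
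$\tau^{2/3}$.
\item[(ii)] Under \eqref{G1},
\[
\|\ols-\ol\|_I+\|\hls-\ol\|_U\le C(\tau^{2/3}+\varepsilon_h).
\]
If the time grid is equidistant and $d_0$ is stable, $\tau^{2/3}$ can be replaced by
$\tau$.
\end{itemize}
No relation between $\tau$ and $h$ is required.
\end{theorem}

\begin{proof}
Fix an offset and label the pairs of Lemma~\ref{lem:pairs} by $i=1,2$, so that
$l^1=\ol$ and $l_\tau^2=\ols$. Put $v=l^2-\ol$. By Theorem~\ref{thm:time},
\begin{equation}\label{eq:reduce}
\|\ols-\ol-v\|_I\le C\tau,\qquad\|\hls-\ol-v\|_U\le Ca .
\end{equation}
So $\|v\|_I\to0$ by Lemma~\ref{lem:compare}, and the growth inequality applies to
$v$.

Equip $L^2(I;H)^2\times U$ with the product inner product
$\langle\cdot,\cdot\rangle$ in which $U$ has the weight $\alpha_l$, and with its
norm $|\cdot|$. Set
\[
Y^i=(\varphi^i,d^i,l^i),\qquad
e^i=(\varphi_\tau^i,d_\tau^i,\hat l^i)-Y^i,\qquad Y_d=(\varphi_d,d_d,0).
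\]
Then $j_\tau(l_\tau^i)-j(l^i)=\langle Y^i-Y_d,e^i\rangle+\frac12|e^i|^2$.
Lemma~\ref{lem:compare} gives
$j_\tau(l_\tau^2)\le j_\tau(l_\tau^1)+C\varepsilon_h^2$, and therefore
\[
j(\ol+v)-j(\ol)\le\langle Y^1-Y_d,e^1-e^2\rangle-\langle Y^2-Y^1,e^2\rangle
+\tfrac12|e^1|^2+C\varepsilon_h^2 .
\]
In the first term the leading errors of the two pairs cancel up to a factor
$\|v\|_U$. Indeed, \eqref{eq:dual}, \eqref{eq:exp} and \eqref{eq:lip} give
\begin{align*}
|\langle Y^1-Y_d,e^1-e^2\rangle|\le C\|e^1-e^2\|_I
&\le C\|\mathcal E(\dot u^1-\dot u^2,\dot d^1-\dot d^2)\|_I+C(\omega+\tau a)\\
&\le C(\tau\|v\|_U+\omega+\tau a).
\end{align*}
By \eqref{eq:first} and \eqref{eq:lip}, we have
$-\langle Y^2-Y^1,e^2\rangle=\alpha_l(\dot v,\dot\theta\dot u^2)_I+O(\tau\|v\|_U)$
and $|e^1|\le Ca$. Here $\dot u^2$ is the derivative of the second function $u^i$.
Altogether,
\begin{equation}\label{eq:master}
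j(\ol+v)-j(\ol)\le C(\tau\|v\|_U+a^2+\omega+\varepsilon_h^2)
+\alpha_l|(\dot v,\dot\theta\dot u^2)_I| .
\end{equation}

Assume \eqref{G1}. The last term is at most $Ca\|v\|_U$, so Young's inequality
yields
\[
\|v\|_U\le C(a+\sqrt\omega+\varepsilon_h).
\]
Lemma~\ref{lem:offset}(ii) with $\eta=\tau^{1/3}$ gives
$a+\sqrt\omega\le C\tau^{2/3}$, and Lemma~\ref{lem:offset}(i) gives
$a+\sqrt\omega=\tau$. With \eqref{eq:reduce} this proves (ii).

Assume \eqref{G0}, and put $a_2=\sup|\ddot\theta|$. Since $\dot\theta(T)=0$, we have
$|\dot\theta|\le Ta_2$. Since also $v(0)=0$, integration by parts bounds the last
term of \eqref{eq:master} by $Ca_2\|v\|_I$. By Lemma~\ref{lem:timereg}, $v$ is
bounded in $H^2(I;H)$, so $\|v\|_U\le C\|v\|_I^{1/2}$ by interpolation. Young's
inequality now yields
\[
\|v\|_I\le C(\tau^{2/3}+a_2+\sqrt\omega+\varepsilon_h).
\]
Lemma~\ref{lem:offset}(ii) with $\eta=\tau^{1/5}$ gives
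$a_2+\sqrt\omega\le C\tau^{3/5}$, and Lemma~\ref{lem:offset}(i) gives
$a_2=\omega=0$. This proves (i).
\end{proof}

\section{Examples}

We show that the exponents in Theorem~\ref{thm:main}(ii), with the spatial exponent
from (D2), are optimal. Throughout, $\Omega=(-1,1)\times(0,1)$ and
$\alpha=\beta=r=\alpha_l=1$. Thus $b=1$, and $K$ has norm less than $1$ on $H$. The
parameter $\kappa=1/\delta\le1$ will be small but fixed, and constants $C$ do not
depend on it unless we say so. The mesh consists of squares of side $h$,
$1/h\in\mathbb N$, cut by parallel diagonals.

\subsection{The order in space}
The first example exploits the fact that $P_h$ does not preserve convexity.

\begin{theorem}\label{thm:lowh}
Let $2\le q\le\infty$. If $q<\infty$, let $\varpi$ be a positive function with
$\varpi(h)\to0$ as $h\to0$. If $q=\infty$, let $\varpi\equiv1$. There are data
satisfying \textup{(D2)}, with stable $d_0$, for which $\ol=0$ satisfies \eqref{G1},
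and there are $c>0$ and mesh sizes $h_k\to0$, such that
\[
\|\ols-\ol\|_I\ge c\,\varpi(h_k)\,h_k^{1-1/(2q)}
\]
for $h=h_k$ and every sufficiently fine time grid.
\end{theorem}

\begin{proof}
\emph{Step 1: the data.} Let $T=1$, let $d_0$ solve $d_0-Kd_0=|x_1|-1$, and put
$\varphi_0=Kd_0$. Then $d_0$ is a maximum of two $H^2$ functions and $w(0)=-|x_1|$.
So $d_0$ is stable, and the state of $l=0$ is constant in time. We take
$\varphi_d=\varphi_0$ and $d_d=d_0-g$, with $g=g(x_1)$ constructed as follows.

Let $B_3$ be the centered cardinal cubic B-spline and
\[
\Sigma(\xi)=5B_3(\xi+\tfrac32)-B_3(\xi+\tfrac12)-B_3(\xi-\tfrac12)+5B_3(\xi-\tfrac32).
\]
Its values at $\pm\frac12,\pm\frac32,\pm\frac52$ are $0,\frac{19}6,\frac56$, it
vanishes for $|\xi|\ge\frac72$, and $\Sigma(0)=-\frac34$. Choose a nonnegative
$\Gamma\in C_c^\infty(-4,4)$ that agrees with $\Sigma$ on $\mathbb Z+\frac12$.

A number $\Lambda\ge1$ and an integer $n_0\ge8$ will be fixed below, independently
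of the $h_k$. For $q=\infty$ put $\epsilon_k=(n_0+\frac12)h_k$. For $q<\infty$ let
$\epsilon_k$ be a point of $h_k(\mathbb N+\frac12)$ closest to
$k^{-1}h_k^{1-1/(2q)}$. Define
\[
a_k=\Lambda\frac{\epsilon_k^2}{h_k^2},\qquad
g_k=a_k\Gamma''\Big(\frac{x_1-\epsilon_k}{h_k}\Big),\qquad
G_k=a_k\Sigma''\Big(\frac{x_1-\epsilon_k}{h_k}\Big),\qquad g=\sum_{k\ge1}g_k .
\]
Note that $\|g_k\|_1\le Ca_kh_k\to0$ as $h_k\to0$. Write $g_{<k}$ and $g_{>k}$ for
the sums over smaller and larger indices. We choose the $h_k$ inductively, so small
that $\Lambda\epsilon_1$ is small and
\begin{gather*}
\epsilon_k\ge n_0h_k,\qquad\epsilon_{k+1}\le\frac{\epsilon_k}{4k},\qquad
a_k\le a_{k+1},\\
\|g_{<k}-P_{h_k}g_{<k}\|\le h_k,\qquad\|g_{>k}\|_1\le h_k^2 .
\end{gather*}
For $q<\infty$ we also require $\varpi(h_k)\le1/k$. The supports of $g_k$ and $G_k$
lie in the disjoint strips $|x_1-\epsilon_k|\le\epsilon_k/2$. For $q=\infty$ the
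$a_k$ are constant, and for $q<\infty$ we have $\|g_k\|_q\le C\Lambda k^{-2}$. Thus
$g\in L^q(\Omega)$. We shall prove \eqref{G1} and $\|\ols\|_I\ge c\epsilon_k$ for
large $k$.

\emph{Step 2: quadratic growth.} For a step control put $n=\max_m\|l_m\|$,
$v_m=\varphi_m-\varphi_0$ and $D_m=d_m-d_0$. Gronwall's inequality gives
$\|v_m\|_{H^2}+\|v_m\|_\infty\le Cn$. As in \eqref{eq:Psi},
\[
D_m=\Psi_m(0,v_1-|x_1|,\dots,v_m-|x_1|).
\]
So $D_m=0$ where $|x_1|\ge Cn$. Moreover, \eqref{eq:semiconvex} gives
$\partial_1^2D_m\ge-\kappa\sum_i\tau_i|\partial_1^2v_i|$ on $\{x_1>0\}$ in the sense
of distributions. Since $\Gamma\ge0$, it follows that
$(g_k,D_m)\ge-C\Lambda\epsilon_k^2n$. Also $(g_k,D_m)=0$ unless $\epsilon_k\le Cn$.
Hence
\begin{equation}\label{eq:gD}
(g,d_m-d_0)\ge-C\Lambda n^2\sum_k\epsilon_k\ge-\tfrac14n^2
\ge-\tfrac14\|\hat l\|_U^2 .
\end{equation}
Letting $\tau\to0$ gives $(g,d-d_0)_I\ge-\frac14\|l\|_U^2$ for $l\in U$. Therefore
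$j(l)-j(0)\ge\frac14\|l\|_U^2$ on all of $U$.

\emph{Step 3: the discrete objective.} Let $h=h_k$ and $\epsilon=\epsilon_k$. Up to
a constant, $j_\sigma$ equals
\[
\mathcal J=\tfrac12\|(\varphi_\sigma-\varphi_0,d_\sigma-d_0)\|_I^2
+\tfrac12\|\hat l\|_U^2+\mathcal L,
\]
where
\[
\mathcal L=(g,d_\sigma-P_hd_0)_I
=\kappa\sum_m\tau_m(1-t_{m-1})\big(P_hg,(w_m^h)^+\big).
\]
We have $G_k\in X_h$. Because $\Gamma=\Sigma$ at the nodes, $g_k-G_k$ is orthogonal
to the hat functions of $x_1$. Integrating a nodal basis function in $x_2$ gives a
multiple of such a hat function, unless its node lies on $\{x_2=0\}$ or
$\{x_2=1\}$. So only the two boundary strips of width $h$ contribute to
$P_h(g_k-G_k)$, and $\|P_hg_k-G_k\|\le Ca_kh$. Together with
$\|P_hg_{>k}\|\le Ch^{-1}\|g_{>k}\|_1$ this gives
\[
\|P_hg-G_k-g_{<k}\|\le Ca_kh .
\]
Since $|x_1|\in X_h$, we have $\|d_0-P_hd_0\|\le Ch^2$ and
$\|d_0-P_hd_0\|_\infty\le Ch$. By \eqref{eq:Kh}, the $L^\infty$ stability of $P_h$
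and Gronwall's inequality,
\begin{equation}\label{eq:sup}
\|\varphi_m^h-\varphi_0\|_\infty+\|d_m^h-d_0\|_\infty\le C_1(h+n).
\end{equation}
Fix $n_0\ge4C_1$. If $n=O(\epsilon)$, then $(w_m^h)^+$ is $O(\epsilon)$ and is
supported where $|x_1|=O(\epsilon)$. For large $k$ it therefore vanishes on the
support of $g_{<k}$. Since $\epsilon=O(h^{3/4})$, we have
$a_kh\epsilon^{3/2}=o(\epsilon^2)$. Thus, for $n=O(\epsilon)$ and $k\to\infty$,
\begin{equation}\label{eq:L}
\mathcal L=\kappa\sum_m\tau_m(1-t_{m-1})\big(G_k,(w_m^h)^+\big)+o(\epsilon^2).
\end{equation}

\emph{Step 4: a competitor.} Take $\chi\in C_c^\infty(I\times\Omega)$ with
$0\le\chi\le1$. On $\{|x_1|\le\frac12\}$ let $\chi$ be independent of $x_1$, and
equal to $1$ for $\nu\le t,x_2\le1-\nu$. Prescribe
$\varphi_m=\varphi_0+\epsilon\chi(t_m)$. Then $w_m^+\le(\epsilon-|x_1|)^+$, so the
control $l_m=\epsilon A\chi(t_m)-D_m$ satisfies $\|\hat l\|_U\le C\epsilon$. On the
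support of $G_k$ we have $0\le D_m\le4\kappa h$. By Theorem~\ref{thm:space},
$\|w_m^h-w_m\|\le C(h^2+\kappa h^{3/2})$. Using $\|G_k\|_1\le Ca_kh$ and
$\|G_k\|\le Ca_kh^{1/2}$, we find
\begin{align*}
\big(G_k,(w_m^h)^+\big)
&=\big(G_k,(\epsilon\chi(t_m)-x_1)^+\big)+O\big(a_kh^2(\kappa+h^{1/2})\big)\\
&=\Lambda\epsilon^2\Big[\int_0^1\Sigma\Big(\frac\epsilon h
\big(\chi(t_m,0,x_2)-1\big)\Big)dx_2+O(\kappa+h^{1/2})\Big].
\end{align*}
Recall that $\Sigma$ is bounded and $\Sigma(0)=-\frac34$, and note that
$\sum_m\tau_m(1-t_{m-1})\ge\frac12$. We fix first $\nu$ and then $\kappa$ so small
that \eqref{eq:L} gives $\mathcal L\le-\kappa\Lambda\epsilon^2/8$ for large $k$ and
small $\tau$. The other terms of $\mathcal J$ are at most $C\epsilon^2$, with $C$
independent of $\Lambda$. We fix $\Lambda$ so large that
$\mathcal J\le-\epsilon^2$. By Lemma~\ref{lem:compare},
$\mathcal J(\ols)\le-\epsilon^2$.

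\emph{Step 5: the minimizer.} Let $l_\tau=\ols$; constants may now depend on all the
data. Suppose that $n\le\epsilon/(4C_1)$. Then \eqref{eq:sup} gives $w_m^h\le0$ on
the support of $G_k$, so $\mathcal J\ge-o(\epsilon^2)$ by \eqref{eq:L}. This
contradicts Step~4. Hence $n>\epsilon/(4C_1)$.

The function $e_m=d_m^h-d_m+d_0-P_hd_0$ satisfies $\|e_m\|_1\le Ch^2$ and
$\|e_m\|_\infty\le C$, by Theorem~\ref{thm:space} and \eqref{eq:sup}. Thus
$|(g,e_m)|\le Ca_kh^2+C\|g_{>k}\|_1\le C\epsilon^2$. With \eqref{eq:gD} we get
$0\ge\mathcal J\ge\frac14\|\hls\|_U^2-C\epsilon^2$. Summing
$\|l_m\|^2-\|l_{m-1}\|^2\le2(l_m,l_m-l_{m-1})$ gives
$n^2\le2\|\ols\|_I\|\hls\|_U$, and so $\|\ols\|_I\ge c\epsilon$. We discard finitely
many of the $h_k$ to obtain the statement.
\end{proof}

\subsection{The order in time}
In the second example a moving front converts oscillations of the step size into
spatial oscillations of the damage. The control has to compensate for them in a
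later biactive phase.

\begin{theorem}\label{thm:lowt}
There are bounded desired states, a stable $d_0\in\bigcap_{s<3/2}H^s(\Omega)$, a
minimizer $\ol\ne0$ satisfying \eqref{G1}, a constant $c>0$, and time grids with
$\tau\to0$ and $\min_m\tau_m\ge\tau/6$, such that
\[
\|\ols-\ol\|_I\ge c\,\tau^{2/3}\qquad\text{whenever }h\le\tau^2 .
\]
\end{theorem}

\begin{proof}
\emph{Step 1: the optimal state.} Let $T=11$. Choose $f\in C^\infty(\R)$ with
$f(t)=(t-1)(3-t)$ for $t\le4$, $f<0$ on $[4,7)$ and $f=0$ on $[7,\infty)$. Let
$0\le\chi\in C_c^\infty(\Omega)$ be supported in $\{|x_1|<\frac14\}$ and equal to $1$
near a closed square $B$ with sides parallel to the axes. Put
\[
\phi(t,x)=\chi(x)f(t-x_1),\qquad\ol=A(\phi-\phi(0)).
\]
Let $d_T\in H^2(\Omega)$ solve $d_T-Kd_T=-\phi(0)-1$, and solve
\[
\dot D=\kappa(\phi+KD-D)^+,\qquad D(T)=0,
\]
backwards in time. With $d_0=d_T+D(0)$, the state of $\ol$ has $\bar d=d_T+D$ and
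$\bar w=\phi+KD-D$. For $t\ge4$ we have $D=0$ and $\bar w=\phi\le0$. For $t\ge8$ we
have $\bar w=0$. Since $D\le0$, the maximum principle gives $KD\le0$, and Gronwall's
inequality gives $-D\le C\kappa\chi$. Hence $\bar w(0)\le0$ for small $\kappa$, so
$d_0$ is stable.

Both $K$ and the positive part satisfy linear bounds in $C^{0,1/2}(\overline\Omega)$
and in $H^s(\Omega)$, $s<3/2$. Picard iteration therefore shows that
$\dot D=O(\kappa)$ in these spaces, uniformly in time. The equation then gives
$\ddot D=O(\kappa)$ in $L^\infty$. Let $\Phi=\phi+KD$. By interior Schauder
estimates, $\Phi-\phi=O(\kappa)$ in $W^{2,\infty}(I\times B)$, and
$\nabla_x^2\dot\Phi$ is bounded on $I\times B$.

For $x\in B$ and small $\kappa$, let $t_+(x)$ be the zero of $\Phi(\cdot,x)$ near
$3+x_1$, and set
\[
W(t,x)=-\int_t^{t_+(x)}e^{\kappa(t'-t)}\dot\Phi(t',x)\,dt' .
\]
Then $\dot W=\dot\Phi-\kappa W$ is Lipschitz, $\nabla_x^2\dot W$ is bounded, and
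$W\in W^{2,\infty}$ equals $\phi+O(\kappa)$ in $C^1$. Let $t_-(x)$ be the zero of
$W(\cdot,x)$ near $1+x_1$. The functions $t_\pm$ are bounded in $W^{2,\infty}(B)$,
and $t_\pm=2\pm1+x_1+O(\kappa)$ in $C^1(B)$. Following the ODE backwards shows that,
on $[0,\frac{13}2]\times B$,
\begin{equation}\label{eq:front}
\bar w=W>0\text{ on }(t_-,t_+),\qquad\bar w<0\text{ off }[t_-,t_+],\qquad
|\bar w|\ge c\min_\pm|t-t_\pm| .
\end{equation}

\emph{Step 2: the objective.} Let $p=p(t)$ be Lipschitz with $0\le\kappa p\le2$,
$p=0$ on $[0,4]$, $\kappa p=2$ on $[5,10]$ and $p(T)=0$. Define
\[
\varphi_d=\bar\varphi-A\partial_t^2\ol+\one_{(8,9)\times B},\qquad
d_d=\bar d+\partial_t^2\ol+\dot p\one_B-\one_{(8,9)\times B}.
\]
We expand the squares, use $A\varphi-d=l$, and integrate by parts in time. The
result is
\begin{gather*}
j(l)-j(\ol)=\tfrac12\|(\varphi-\bar\varphi,d-\bar d)\|_I^2
+\tfrac12\|l-\ol\|_U^2+\Pi,\\
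\Pi=\kappa\int_0^T\!\!\int_Bp\,w^+-\int_8^9\!\!\int_Bw
\ \ge\ \int_5^{10}\!\!\int_Bw^++\int_8^9\!\!\int_Bw^- .
\end{gather*}
Thus \eqref{G1} holds. For a step control put $n=\|\hat l-\ol\|_U$. Summation by
parts leads to the analogous quantity $\Pi_\tau$, with $w_\tau$ in place of $w$ and
with $p(t_{m-1})$ in place of $p$ on $I_m$. It has the same lower bound. The only
new term is $(\partial_t^2\ol,l_\tau-\hat l)_I$, and
$l_\tau-\hat l=(t_m-t)\partial_t\hat l$ on $I_m$. Hence, with $c_\tau$ independent of
the control,
\begin{equation}\label{eq:jtau}
j_\tau(l_\tau)=c_\tau+\tfrac12\|(\varphi_\tau-\bar\varphi,d_\tau-\bar d)\|_I^2
+\tfrac12n^2+\Pi_\tau+O(\tau n).
\end{equation}

\emph{Step 3: the grid and the damage error.} Let $\vartheta$ be smooth with
$0\le\vartheta\le1$, $\vartheta=0$ on $[0,\frac32]$ and $\vartheta=1$ on $[2,T]$. For
$\eta>0$, small in dependence on $\kappa$, put
\[
\theta(t)=\tfrac12\eta^3\big(2+\vartheta(t)\cos(t/\eta)\big),\qquad
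\tau_m=2\theta(t_{m-1}),
\]
and merge the remainder of $I$ into the last step. Then
$\eta^3\le\tau_m\le6\eta^3$.

Let $v_m=\varphi_m-\bar\varphi(t_m)$ and $e_m=d_m-\bar d(t_m)$. Then
$v_m=K(l_m-\ol(t_m)+e_m)$ and
\begin{equation}\label{eq:erec}
e_m-e_{m-1}=\kappa\tau_m\big[(\bar w(t_m)+v_m-e_m)^+-\bar w(t_m)^+\big]
+\int_{I_m}(t-t_{m-1})\ddot D\,dt .
\end{equation}
By Gronwall's inequality,
$\|\hat v\|_{H^1(I;H^2(\Omega))}+\|\partial_t\hat e\|_{L^\infty(I\times\Omega)}
\le C(n+\tau)$.

Let $m_*$ be the index with $6\in I_{m_*}$. Fix $x\in B$ and consider $m\le m_*$. By
\eqref{eq:front}, the bracket in \eqref{eq:erec} equals
$\one_{(t_-,t_+)}(t)(v_m-e_m)$ for $t\in I_m$, except on a set of times of total
measure $O(n+\tau)$, where the difference is $O(n+\tau)$. Replacing $v_m-e_m$ by
$\hat v-\hat e$ costs $O(\tau(n+\tau))$ in $L^1(I)$. Further,
$\ddot D=\kappa\one_{(t_-,t_+)}\dot W$ is Lipschitz apart from two jumps, and
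$|\theta-\tau_m/2|\le C\eta^5$ on $I_m$. So replacing $t-t_{m-1}$ by $\theta(t)$
changes the partial sums of the integrals by $O(\eta^5)$. We conclude that
\[
\partial_t\hat e=\kappa\one_{(t_-,t_+)}(\hat v-\hat e+\theta\dot W)+\varrho,\qquad
\sup_{t\le t_{m_*}}\Big|\int_0^t\varrho\Big|\le C(n^2+\eta^5).
\]
Variation of constants gives, uniformly on $B$,
\begin{equation}\label{eq:E}
e_{m_*}=E_1+E_2+O(n^2+\eta^5),
\end{equation}
where
\[
E_1=\kappa\int_{t_-}^{t_+}e^{\kappa(t-t_+)}\hat v\,dt,\qquad
E_2=\kappa\int_{t_-}^{t_+}e^{\kappa(t-t_+)}\theta\dot W\,dt .
\]
Differentiating twice, we obtain
\begin{equation}\label{eq:Ebounds}
\|E_1\|_{H^2(B)}\le C\kappa(n+\tau),\qquad\|E_2\|_{H^2(B)}\le C\kappa\eta^2 .
\end{equation}
For $E_2$ we used $|\dot\theta|\le C\eta^2$. For $E_1$, the endpoint terms
$\partial_t\hat v(t_\pm(x),x)$ are bounded by
$\|\partial_t\hat v(t_\pm(x))\|_\infty$, and we integrate them by substitution,
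using $\partial_1t_\pm\ge\frac12$.

Since $\theta(t_-)=\eta^3$ is constant, we also have
\[
\partial_1E_2=\tfrac12\kappa\eta^3\dot W(t_+,\cdot)\,\partial_1t_+\cos(t_+/\eta)
+\eta^3R_\eta,
\]
with $R_\eta$ uniformly Lipschitz. For $y=(\eta,0)$ it follows that
\[
\Delta_y^2E_2=-\kappa\eta^4\dot W(t_+,\cdot)(1-\cos\partial_1t_+)\sin(t_+/\eta)
+O(\eta^5).
\]
Here $\dot W(t_+,\cdot)=-2+O(\kappa)$ and $\partial_1t_+=1+O(\kappa)$. On a smaller
concentric square $B'$ we get, with $c_0>0$ independent of $\kappa$,
\begin{equation}\label{eq:osc}
\|\Delta_y^2E_2\|_{L^1(B')}\ge c_0\kappa\eta^4 .
\end{equation}

\emph{Step 4: a competitor.} Extend $E_2$ to $H^2(\Omega)\cap H_0^1(\Omega)$ with
norm at most $C\kappa\eta^2$. Prescribe $v_m=\min\{(t_m-4)^+,1\}E_2$. From
\eqref{eq:erec} and $l_m-\ol(t_m)=Av_m-e_m$ we get $n\le C\kappa\eta^2$. Moreover
$E_1=0$, so $e_{m_*}=E_2+O(\kappa^2\eta^4)$ on $B$.

On $B$ we have $w_m<0$ for $4\le t_m\le t_{m_*}$, by \eqref{eq:front}. For $m>m_*$
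we have $w_m=\bar w(t_m)+E_2-e_m$ and $e_m-e_{m-1}=\kappa\tau_mw_m^+\ge0$. Hence
$w_m^+\le(E_2-e_{m_*})^+\le C\kappa^2\eta^4$, and consequently
$|w_\tau|\le C\kappa^2\eta^4$ on $(8,9)\times B$. So \eqref{eq:jtau} gives
$j_\tau\le c_\tau+C\kappa^2\eta^4$ for this control.

\emph{Step 5: the minimizer.} We apply Lemma~\ref{lem:compare} in case (D1) with
$s=1$. Its error term is $o(\eta^4)$ for fixed $\kappa$, because $h\le\tau^2$. By
Step~4 and \eqref{eq:jtau}, the control $\ols$ has
\[
n\le C\kappa\eta^2,\qquad\Pi_\tau\le C\kappa^2\eta^4 .
\]
If $I_m$ meets $(8,9)$, then $w_m=v_m-e_m$ and
$\|e_m-e_{m_*}\|_{L^1(B)}\le\Pi_\tau$. With \eqref{eq:E} we obtain
\[
\int_8^9\|v_\tau-E_1-E_2\|_{L^1(B)}\,dt\le C\kappa^2\eta^4 .
\]
We apply $\Delta_y^2$ and use \eqref{eq:Ebounds} and \eqref{eq:osc}:
\[
c_0\kappa\eta^4\le C\kappa^2\eta^4+C\eta^2\|v_\tau\|_{L^2(I;H^2(\Omega))}.
\]
Fix $\kappa$ so small that the first term on the right is absorbed. By
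\eqref{eq:erec} and Gronwall's inequality,
$\|v_\tau\|_{L^2(I;H^2(\Omega))}\le C(\|\ols-\ol\|_I+\tau)$. Since $\tau\le6\eta^3$,
we arrive at $\|\ols-\ol\|_I\ge c\eta^2\ge c'\tau^{2/3}$ for small $\eta$.
\end{proof}

\begin{remark}
On equidistant grids, Theorem~\ref{thm:main}(ii) gives temporal order $1$ for the
data of Theorem~\ref{thm:lowt}. This order is optimal as well: the distance in
$L^2(I;H)$ from $\ol\ne0$ to the step functions is
$\tau\|\ol\|_U/\sqrt{12}+o(\tau)$.

The lower bounds do not conflict with the experiments in \cite[Section 5.2]{HR}.
The test problems there have optimal value zero, so the part of the objective error
that is linear in the state error vanishes at $\ol$. Both of our examples depend on
that part.
\end{remark}

\end{document}
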